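# Sign-changing traveling waves of the Lotka–Volterra competition model and wrong wave speeds via neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Hwang and Son compute a traveling wave and its speed by minimizing a loss over networks whose range is three times as wide as the physical one. For the bistable Lotka–Volterra competition model, uniqueness of the speed is known only among positive waves. We ask whether the wider range contains other speeds. We prove that, on a nonempty open set of parameters, it contains waves with infinitely many speeds, all of sign opposite to that of the physical wave. We determine these speeds asymptotically, uniformly in their index. We also give explicit parameters for which global minimization of the loss produces a speed of the wrong sign.

## 1. Introduction

### 1.1. Motivation

The method of [3] represents a wave profile by neural networks and treats its speed as a trainable parameter. For the Keller–Segel equation, [3] proves that a small loss forces an accurate speed. For the Lotka–Volterra competition model, the same conclusion rests on experiments and on Kan-on's uniqueness theorem [9].

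That theorem concerns positive profiles. The networks, however, have range $(-1,2)$, which was chosen to ease training [3, Remark 3.5], and the loss contains no sign condition. This leads to our question: *is the wave speed still unique among the profiles that the networks can represent?* We show that even its sign is not determined.

1. On a nonempty open set of parameters, the positive wave has negative speed, while the networks can represent exact waves with positive speeds $s_n\to0$ (Theorem 4.4).
2. These waves carry $n$ pulses, and $s_n\approx s_0/(1+n\Theta)$ uniformly in $n$, with $s_0$ and $\Theta$ given by integrals over a standing wave (Theorem 3.1). Infinitely many speeds also occur arbitrarily close to the parameters of the first Lotka–Volterra experiment in [3] (Theorem 4.1).
3. For explicit parameters with negative physical speed, the speeds of networks that nearly minimize the loss converge to $1.07\ldots$ as the interval grows (Theorem 5.3).

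### 1.2. Related Works

Existence, uniqueness and stability of the positive bistable wave were established in [6, 9, 10]. Its direction is studied in [7, 8, 16], and most recently in [11, 14]. Non-monotone waves under weak competition are constructed in [2]. To our knowledge, the set of speeds of the bistable problem without positivity has not been studied.

Rodrigo and Mimura [17] found exact monotone waves that are polynomials in a hyperbolic tangent. We use their type of ansatz for our sign-changing solutions and claim no priority for those formulas.

Countably many fronts bifurcating from a heteroclinic loop were found by Deng [4] for the FitzHugh–Nagumo system. Our matching argument uses the Melnikov integrals familiar from Lin's method [13]. Here it is combined with an energy estimate, which treats all numbers of pulses at once.

Other failures of residual minimization, involving entropy and viscosity solutions, are analyzed in [5]. In our setting the physical wave is smooth and stable, and the networks can approximate it.

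### 1.3. Outline of the paper

Section 2 fixes the model, the networks and the loss. Section 3 attaches pulses to a standing wave. Section 4 applies this construction to nearly symmetric competition. Section 5 treats global minimization, and Section 6 lists what remains open.

## 2. Methodology

Let $b,d>0$ and $h,k>1$. A *front* with speed $s$ is a solution of
$$U''+sU'+U(1-U-kV)=0,\qquad dV''+sV'+bV(1-V-hU)=0, \tag{2.1}$$
with $(U,V)(-\infty)=(0,1)$ and $(U,V)(+\infty)=(1,0)$. No sign condition is imposed.

Put $r=b/d$, $p=(r,h,k,d)$, $W=1-V$ and $X=(U,W)$. Then $X$ joins $(0,0)$ to $(1,1)$ and solves
$$X''+sDX'=F_p(X):=\begin{pmatrix}U(k-1+U-kW)\\ r(1-W)(W-hU)\end{pmatrix},\qquad D=\operatorname{diag}(1,1/d). \tag{2.2}$$
At both end states, $DF_p$ is triangular with positive diagonal. Both are therefore hyperbolic, with two stable and two unstable directions.

**Theorem 2.1** ([8, 9, 10]). *There is a front with $U'>0>V'$. Denote its speed by $s^*(p)$. Every front with $U,V>0$ is a translate of it and has the same speed. The kernel of its linearization is spanned by its derivative. If $r=1$ and $h=k$, then $s^*=0$.*

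### 2.1. Neural Network Model

As in [3], the profiles $U^{nn},V^{nn}$ have the form $3S(N(z))-1$, where $S$ is the sigmoid and $N$ is a tanh network of arbitrary size. We call a front *representable* if $U$ and $V$ take values in $(-1,2)$.

### 2.2. Loss functions

Let $R=(R_1,R_2)$ be the left sides of (2.1), evaluated at $(U^{nn},V^{nn},s^{nn})$, and put $X^{nn}=(U^{nn},1-V^{nn})$. The loss of [3, Section 5] is
$$\begin{aligned}Loss_{Total}={}&\frac1{2a}\int_{-a}^a|R|^2+|X^{nn}(-a)|^2+|X^{nn}(a)-(1,1)|^2\\&+|(X^{nn})'(-a)|^2+|(X^{nn})'(a)|^2+\big(U^{nn}(0)-\tfrac12\big)^2.\end{aligned}$$

**Proposition 2.2.** *If a representable front has speed $s$, then the infimum of $Loss_{Total}$ over networks with $s^{nn}=s$ tends to zero exponentially as $a\to\infty$.*

*Proof.* Translate the front so that $U(0)=1/2$. Its loss then consists of exponentially small boundary terms. Tanh networks approximate smooth functions in $C^2[-a,a]$ [12]. Apply this to $S^{-1}((U+1)/3)$ and $S^{-1}((V+1)/3)$, and use the continuity of the loss in $C^2$. ∎

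### 2.3. Continuation of standing fronts

Let $X_*$ be a front with speed zero at $p_0=(r_0,h_0,k_0,d_0)$. The operator
$$L=\partial_z^2-DF_{p_0}(X_*):H^2\to L^2$$
is Fredholm of index zero. We call $X_*$ *nondegenerate* if $\ker L=\mathbb RX_*'$. In that case $\ker L^*$ is spanned by one function $\Psi=(\psi_1,\psi_2)$, and we set
$$M=\int\big(\psi_1U_*'+\psi_2W_*'/d_0\big),\qquad \ell(p)=\int\Psi\cdot(F_p-F_{p_0})(X_*).$$

Suppose $M\ne0$. The implicit function theorem gives a smooth family of fronts $X_p$, locally unique under the condition $\int(X_p-X_*)\cdot X_*'=0$. Their speeds are
$$s_0(p)=\ell(p)/M+O(|p-p_0|^2). \tag{2.3}$$
The same argument works in exponentially weighted spaces, provided the weight exponent is smaller than the moduli of all spatial eigenvalues at the end states.

If $X_*$ is the monotone front, then $s_0=s^*$. Indeed, $U$ and $V$ stay positive on a large compact interval, the scalar maximum principle extends positivity to the tails, and Theorem 2.1 applies.

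## 3. Attaching pulses to a standing front

Put $\beta=\sqrt{r_0}$ and $\mu=\sqrt{k_0-1}$. At $(s,p)=(0,p_0)$, equation (2.2) has the pulse $(0,\Gamma)$, where
$$\Gamma(z)=\tfrac32\operatorname{sech}^2(\beta z/2).$$
We set
$$J=\frac1{d_0}\int\Gamma'^2=\frac{6\beta}{5d_0}.$$

Let $X_*$ be a nondegenerate standing front. We make two assumptions.

**(H1)** We have $\mu>\beta$ and $\lambda-2\mu/\beta\notin\{0,1,2,\dots\}$, where $\lambda>0$ solves $\lambda(\lambda+1)=6k_0/r_0$.

**(H2)** As $z\to-\infty$, $W_*\sim Ae^{\beta z}$ with $A>0$. Moreover, $\Psi$ can be normalized so that $\psi_2\sim\beta Ae^{\beta z}$, and then $M>0$.

These asymptotic relations may be differentiated, by the standard theory at a hyperbolic equilibrium.

**Theorem 3.1.** *Assume (H1) and (H2), and let $0<\eta<1$. Suppose that $\varepsilon=|p-p_0|$ is sufficiently small and $\ell(p)>\eta\varepsilon$. Then for every $n\ge1$ there is a front whose speed satisfies*
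$$|s_n-\hat s_n|\le\eta\hat s_n,\qquad \hat s_n=\frac{\ell(p)}{M+nJ}.$$
*Its component $V$ changes sign at least $2n$ times. The values of $X$ lie within distance $\eta$ of $X_*(\mathbb R)\cup(\{0\}\times[0,3/2])$.*

The smallness condition does not depend on $n$. Comparison with (2.3) shows that each pulse adds $J$ to the friction coefficient $M$.

Throughout the proof, $s\in I_n=[(1-\eta)\hat s_n,(1+\eta)\hat s_n]$, so that $ns\asymp\varepsilon$. Estimates as $\varepsilon\to0$ are uniform in $n$, $s$ and the shooting parameter introduced below.

### 3.1. A box around the origin

Fix constants
$$\tfrac34\beta<\beta_-<\beta<\beta_+<\mu_-<\mu<\mu_+,\qquad \nu=\mu_-/\beta_+,\qquad 1<\alpha<\min(\nu,2).$$
Translate $X_*$ and $\Psi$ so that $z=0$ lies far out in the left tail, where $W_*$ and $|U_*|$ increase. Put $\delta=W_*(0)$ and $u_*=|U_*(0)|$. Since $U_*$ is asymptotic to a nonzero multiple of $e^{\mu z}$, we have $0<u_*=o(\delta)$ as $\delta\to0$. Define
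$$\mathcal B=\{|U|\le u_*,\ |W|\le2\delta\},\qquad \mathcal C=\{(U,U'):U'=\varrho U,\ \mu_-\le\varrho\le\mu_+\},$$
and let $T>0$ satisfy $\Gamma(T)=2\delta$. We fix $\delta$ so small that the following properties hold for all small $\varepsilon$.

**(B1)** *The cone $\mathcal C$ is forward invariant while $X\in\mathcal B$.*

This follows from the equation $\varrho'=k-1+U-kW-s\varrho-\varrho^2$ for $\varrho=U'/U$.

**(B2)** *Suppose that $0<W\le2\delta$ and $|U|\le2u_*W/\delta$ on an interval. Then $W$ has at most one critical point $z_0$ there, and it is a minimum. If it exists, then $|W'|\le\beta_+W$, and $W(z)\le CW(z')e^{-\beta_-|z-z'|}$ whenever $z$ lies between $z_0$ and $z'$.*

Here $\varrho=W'/W$ solves $\varrho'=q-(s/d)\varrho-\varrho^2$, with $q$ close to $\beta^2$. The right side is uniformly positive for $|\varrho|\le\beta_-$ and negative for $|\varrho|=\beta_+$.

**(B3)** *There is a sign $\chi$ with the following property. If $\phi''=(k_0-1-k_0\Gamma)\phi$ and $(\phi,\phi')(-T)\in\mathcal C\setminus\{0\}$, then $(\phi,\phi')(T)\in\operatorname{int}\mathcal C$ and $\chi\phi(T)/\phi(-T)>4$.*

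The eigenvalues of $\partial_x^2+\lambda(\lambda+1)\operatorname{sech}^2x$ are $(\lambda-j)^2$, for integers $0\le j<\lambda$ [1, §23]. By (H1), the solution $\phi_0$ asymptotic to $e^{\mu z}$ at $-\infty$ is therefore asymptotic to $C_0e^{\mu z}$ at $+\infty$, with $C_0\neq0$. For large $T$, any $\phi$ as above is a multiple of
$$\phi_0(z)+yC_0^{-1}e^{-2\mu T}\phi_0(-z),$$
with $y$ in a fixed compact subset of $(-1,1)$. This gives (B3) with $\chi=\operatorname{sign}C_0$.

**(B4)** *If $Z''=B(z)Z+f$ on an interval and $B(z)\in DF_{p_0}(\mathcal B)$, then $\sup|Z|$ is at most a constant times the sum of $\sup|f|$ and the boundary values of $|Z|$.*

Apply the scalar maximum principle to each component, and absorb the small entry $B_{12}$.

**(B5)** *On either half-line, no nonzero decaying solution of $LZ=0$ vanishes at $0$.*

On the left this follows from (B4). On the right, consider the determinant of two independent decaying solutions. It is analytic, and it is nonzero for large $z$ by the analogue of (B4) at $(1,1)$. Its zeros are isolated, and we choose $\delta$ to avoid them.

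### 3.2. The first $n$ pulses

The local unstable manifold of the origin is a graph over $X$. For $(s,c)\in\mathcal R=I_n\times[0,1]$, take the solution on it which, at some time $\tau_1$, satisfies
$$W(\tau_1)=2\delta,\qquad U(\tau_1)=\chi^n\operatorname{sign}(U_*(0))\,cs^\alpha.$$
Before $\tau_1$ it stays in $\mathcal B$, decays exponentially, and is close to the tail of $(0,\Gamma)$. Also $(U,U')\in\mathcal C$ there, by (B1) and the limit of $U'/U$ at $-\infty$.

Let $K\subset\mathcal R$ consist of the points for which $W$ crosses $2\delta$ successively at
$$\tau_1<t_1<\tau_2<\dots<t_{n-1}<\tau_n,$$
with $|U|\le(js)^\alpha$ on $[t_{j-1},\tau_j]$ for $2\le j\le n$. We use the energy
$$E=r\Big(\frac{W^2}2-\frac{W^3}3\Big)-\frac{W'^2}2,\qquad E'=\frac sdW'^2+rh(1-W)UW',\qquad E(-\infty)=0. \tag{3.1}$$

**Lemma 3.2.** *The set $K$ is compact and contains the side $c=0$. A point of $K$ with $|U(\tau_n)|<(ns)^\alpha$ has $c<1$ and is interior to $K$ relative to $\mathcal R$.*

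*For every point of $K$, the solution follows the pulse once more, up to a crossing $t_n$. At that time $(U,U')\in\mathcal C$, and $U$ has the sign of $U_*(0)$ if $c>0$. Moreover,*
$$\int_{-\infty}^{t_n}|UW'|=O((ns)^\alpha),\qquad \int_{-\infty}^{t_n}W'^2=n\int_{\mathbb R}\Gamma'^2-\int_T^\infty\Gamma'^2+o(n). \tag{3.2}$$

*Proof.* Suppose inductively that, at $\tau_j$,
$$(U,U')\in\mathcal C,\qquad |U|\le(js)^\alpha,\qquad W'>0,\qquad |E|\le2Jjs.$$
This holds for $j=1$. The state at $\tau_j$ is then within $O(\varepsilon)$ of the state of $(0,\Gamma)$ at $-T$. Hence the solution follows the pulse to a transversal crossing $t_j$.

Regard the equation for $U$ as linear, with coefficients close to those in (B3). It follows that $(U,U')(t_j)\in\mathcal C$, that the sign of $U$ is multiplied by $\chi$, and that
$$4|U(\tau_j)|\le|U(t_j)|\le\sup_{[\tau_j,t_j]}|U|\le C|U(\tau_j)|.$$
Between pulses, $|U|$ grows at rate at least $\mu_-$. Summing a geometric series gives $\int_{-\infty}^z|U|\le C\sup_{(-\infty,z]}|U|$.

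Continue past $t_j$ as long as $|U|\le((j+1)s)^\alpha$, $0<W\le2\delta$ and $E>0$. Then $W'$ is bounded. Each completed pulse contributes a fixed positive amount to $\int W'^2$, so
$$E(z)=\frac sd\int_{-\infty}^zW'^2+O((js)^\alpha)\ge C^{-1}js.$$
This inequality holds at $t_j$ as well. It gives $W\ge C^{-1}\sqrt{js}\gg|U|$. Thus neither $W>0$ nor $E>0$ can fail, and (B2) applies. Unless the bound on $U$ fails first, $W$ turns once and returns transversally to $2\delta$, in a time bounded in terms of $s$.

Write $\int W'^2\,dz=\int|W'|\,|dW|$ and use $W'^2=r(W^2-\frac23W^3)-2E$. Since $E>0$, this passage contributes at most $2\int_T^\infty\Gamma'^2+o(1)$. Hence $E\le2J(j+1)s$, which closes the induction. Since now $E=O(\varepsilon)$, the contribution equals $2\int_T^\infty\Gamma'^2+o(1)$. Summation proves (3.2).

If $c=0$, then $U\equiv0$, so this side lies in $K$. Bounded crossing times and uniform transversality show that $K$ is closed. Finally, if $|U(\tau_n)|<(ns)^\alpha$, then
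$$|U(\tau_j)|<4^{j-n}(ns)^\alpha\le(js)^\alpha\qquad(1\le j\le n).$$
Thus $c<1$, and all the defining inequalities are strict. ∎

### 3.3. The last passage

For a point of $K$, continue from $t_n$ until $X$ next reaches $\partial\mathcal B$. This happens by the growth of $|U|$ if $c>0$, and by the preceding proof if $c=0$. Translate the solution so that it happens at $z=0$, and put $\omega=W(0)$.

The exit is transversal. On $|U|=u_*$ this follows from (B1). At a tangency on $|W|=2\delta$, $W''$ would have the sign of $W$, which is impossible on arrival from inside. Hence $\omega$ and $X'(0)$ are continuous on $K$. On the side $c=0$ we have $\omega=2\delta$.

**Lemma 3.3.** *Suppose $\omega\ge\delta/2$. Then $W$ has a unique minimum point $z_0\in(t_n,0)$, and $z_0\to-\infty$. With $w=W(z_0)$,*
$$\tfrac12\beta^2w^2=(J+o(1))ns,\qquad |U(z_0)|+|U'(z_0)|=O(w^\nu),\qquad |U(\tau_n)|<(ns)^\alpha. \tag{3.3}$$
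*On $[z_0,0]$ we have $|U|\le u_*e^{\mu_-z}$ and $W+|W'|\le Ce^{\beta_-z}$.*

*Proof.* By (B1), $|U|\le u_*e^{\mu_-z}$ on $[t_n,0]$. Let $\mathcal P=\partial_z^2+(s/d)\partial_z-r(1-W)$. Since $\delta$ and $u_*/\delta$ were chosen small,
$$\mathcal PW=-rh(1-W)U\le\mathcal P\big(\tfrac\delta2e^{\beta_+z}\big).$$
The maximum principle gives $W\ge\frac\delta2e^{\beta_+z}$. Consequently $|U|\le2u_*W/\delta$ and $|U|\le CW^\nu$, so (B2) applies.

As $\varepsilon\to0$, the solution follows the tail of the pulse for an arbitrarily long time after $t_n$. The minimum is therefore interior, $w\to0$, and $z_0\to-\infty$. Property (B2) gives the bound on $[z_0,0]$. Together with (B1), it also gives
$$\int_{t_n}^{z_0}W'^2=\int_T^\infty\Gamma'^2+o(1),\qquad \int_{t_n}^{z_0}|UW'|\le Cw^{1+\nu}\int_0^\infty e^{-(\mu_--\beta_+)x}dx.$$
Evaluating (3.1) at $z_0$ and using (3.2) proves the first relation in (3.3).

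Finally, $2\delta\le we^{\beta_+(z_0-t_n)}$. Hence
$$|U(\tau_n)|\le|U(t_n)|\le|U(z_0)|(w/2\delta)^\nu=O((ns)^\nu),$$
and $\nu>\alpha$. ∎

### 3.4. Matching

Put $\zeta=\omega-\delta$. By (B5) and the implicit function theorem, there is $\delta_1\in(0,\delta/2)$ with the following property. For $|\zeta|\le\delta_1$, equation (2.2) has a solution on $[0,\infty)$ that starts at $(U_*(0),\omega)$ and tends to $(1,1)$. It depends smoothly on $(\omega,s,p)$ and is within $O(|\zeta|+\varepsilon)$ of $X_*$ in $C^1$.

On $K_0=\{(s,c)\in K:|\zeta|\le\delta_1\}$, the exit point is exactly $(U_*(0),\omega)$. Extend $X$ to $z>0$ by the solution just described, and put
$$\Delta=X'(0-)-X'(0+).$$
We obtain a front when $\Delta=0$.

By (B5), the solutions of $LZ=0$ that decay at $\pm\infty$ are characterized by $Z'(0)=\Lambda_\pm Z(0)$, for certain matrices $\Lambda_\pm$. By Green's identity, the decaying adjoint solutions are characterized by $\Phi'(0)=\Lambda_\pm^T\Phi(0)$. Set
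$$\xi=(\Lambda_--\Lambda_+)(0,1)^T.$$
Nondegeneracy and $U_*'(0)\ne0$ imply $\xi\neq0$. Also $\Psi(0)\ne0$ and $\Psi(0)\cdot\xi=0$.

**Lemma 3.4.** *After decreasing $\delta_1$, the function $G=\xi\cdot\Delta$ has the sign of $\zeta$ when $|\zeta|=\delta_1$. At every zero of $G$ in $K_0$,*
$$\Psi(0)\cdot\Delta=\ell(p)-(M+nJ)s+o(\varepsilon), \tag{3.4}$$
*and $X-X_*=o(1)$ uniformly on $[z_0,\infty)$.*

*Proof.* Put $Z=X-X_*$ and $w_1=w+e^{\beta z_0}=o(1)$. Then $Z(0)=(0,\zeta)$, and $Z,Z'=O(w_1)$ at $z_0$. Since $F_{p_0}$ is quadratic, (B4) applies on $[z_0,0]$ with $B=DF_{p_0}((X+X_*)/2)$ and $f=O(\varepsilon)$. Thus
$$\sup_{[z_0,\infty)}|Z|\le C(w_1+|\zeta|+\varepsilon). \tag{3.5}$$
Away from $z=0$,
$$LZ=-sDX'+(F_p-F_{p_0})(X)+O(|Z|^2). \tag{3.6}$$
Test (3.6) on $[z_0,0]$ and on $[0,\infty)$ against the respective decaying adjoint solutions. Those on the left are $O(e^{\beta z})$. We obtain
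$$Z'(0\pm)=\Lambda_\pm Z(0)+O(w_1^2+\zeta^2+\varepsilon),\qquad \Delta=\zeta\xi+O(w_1^2+\zeta^2+\varepsilon). \tag{3.7}$$
For small $\delta_1$ this proves the sign assertion. It also shows that $G=0$ implies $\zeta=O(w_1^2+\varepsilon)$.

Assume from now on that $G=0$. Then $Z\to0$ uniformly by (3.5), and $Z'\to0$ locally uniformly. Since $W'(z_0)=0$,
$$\beta we^{-\beta z_0}=(W'+\beta W)(0-)-\int_{z_0}^0e^{-\beta z}(W''-\beta^2W)\,dz.$$
In the integral,
$$W''-\beta^2W=-r_0W^2-r_0h_0(1-W)U+O(\varepsilon e^{\beta_-z}).$$
The last term contributes $O(\varepsilon w^{-1/3})=o(1)$, because $w\le Ce^{\beta_-z_0}$ and $w^2\asymp\varepsilon$. By Lemma 3.3, dominated convergence applies to the other terms. The right side therefore tends to the corresponding expression for $W_*$ on $(-\infty,0]$, which equals $2\beta A$. Hence
$$Ae^{\beta z_0}=(\tfrac12+o(1))w. \tag{3.8}$$

It follows that $w_1^2=O(\varepsilon)$ and $\zeta=O(\varepsilon)$. By (3.7) and Gronwall's inequality, $Z=O(\varepsilon)$ on compact intervals. By (3.5), $Z=O(\sqrt\varepsilon)$ on $[z_0,\infty)$. Therefore $\int_{z_0}^\infty|\Psi||Z|^2=o(\varepsilon)$. Testing (3.6) against $\Psi$ now gives
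$$\Psi(0)\cdot\Delta=(\Psi\cdot Z'-\Psi'\cdot Z)(z_0)-Ms+\ell(p)+o(\varepsilon).$$

By (3.3) and (3.8), the first components contribute $o(w^2)$ to the boundary term. For the second components, (H2) and (3.8) give
$$(\psi_2,\psi_2',Z_2,Z_2')(z_0)=\tfrac w2\big((\beta,\beta^2,1,-\beta)+o(1)\big).$$
The boundary term is thus $-\frac12\beta^2w^2+o(w^2)=-Jns+o(\varepsilon)$. ∎

*Proof of Theorem 3.1.* By Lemmas 3.2 and 3.3, every point of $K$ with $\omega\ge\delta/2$ is relatively interior to $K$ and has $c<1$. Together with Lemma 3.4, this shows that the sets
$$O_+=(K\cap\{\zeta>\delta_1\})\cup(K_0\cap\{G>0\}),$$
$$O_-=(\mathcal R\setminus K)\cup(K\cap\{\zeta<-\delta_1\})\cup(K_0\cap\{G<0\})$$
are disjoint and relatively open. They contain the sides $c=0$ and $c=1$, respectively.

Their complement $K_0\cap\{G=0\}$ is compact and separates these two sides of the rectangle. It therefore contains a connected set joining the other two sides. At the sides $s=(1\mp\eta)\hat s_n$, expression (3.4) equals $\pm\eta\ell(p)+o(\varepsilon)$. Hence it vanishes somewhere on that connected set.

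At such a point, $\Delta$ is orthogonal to both $\xi$ and $\Psi(0)$, so $\Delta=0$. Each pulse crosses $W=1$ twice. The statement about the range follows from the proofs of Lemmas 3.2–3.4. ∎

## 4. Applications to nearly symmetric competition

Let $p_0=(1,k_0,k_0,d_0)$ with $k_0>2$, so that $\beta=1<\mu$. Put
$$\gamma=\frac{k_0}{k_0-2},\qquad \Sigma=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}.$$
Direct multiplication shows that $\Sigma DF_{p_0}(X)$ is symmetric for every $X$. For any nondegenerate standing front we may therefore take $\Psi=\Sigma X_*'$. When $A>0$, this has the normalization required in (H2).

Multiplying the standing equations by $U_*'$ and $V_*'$ gives $\int U_*V_*U_*'=\int U_*V_*W_*'=1/(6k_0)$. Consequently
$$M=\int\Big(U_*'^2+\frac{W_*'^2}{d_0}+\gamma\Big(1+\frac1{d_0}\Big)U_*'W_*'\Big), \tag{4.1}$$
$$\ell(p)=\frac{1+\gamma}{6k_0}(k-h)+\gamma(r-1)\int U_*'W_*''+O(|p-p_0|^2). \tag{4.2}$$

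To check (H1), note that $\lambda(\lambda+1)=6\mu^2+6$. Thus $\lambda>2\mu$, and $\lambda-2\mu-1$ has the sign of $(\mu-1)(\mu-2)$. So (H1) holds for $2<k_0<5$, and also for $k_0$ slightly larger than $5$.

### 4.1. Pulses attached to the monotone front

**Theorem 4.1.** *Let $2<k_0<5$ and $d_0>0$. There is an open set of parameters on which representable fronts exist with infinitely many speeds. It contains $(1,h,k_0,d_0)$ for all $h<k_0$ sufficiently close to $k_0$. Along this segment the speeds can be chosen so that*
$$s_n=\frac{(1+o(1))\,s^*}{1+nJ/M}\qquad\text{as }h\uparrow k_0,\text{ uniformly in }n.$$

*Proof.* Take the monotone standing front of Theorem 2.1. By (4.1), $M>0$. Since $W_*''\le W_*$, the positive function $e^{-z}(W_*'+W_*)$ is nonincreasing. Its limit $2A$ at $-\infty$ is therefore positive. Now apply Theorem 3.1, (4.2) and (2.3). ∎

The point $(b,h,k,d)=(2,2,2,2)$ tested in [3] lies in the closure of the union of these sets.

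### 4.2. A sign-changing standing front

For $r=1$ and $h=k$, put $P=U+V$ and $Q=U-V$. The standing equations become
$$P''=-P+\tfrac{k+1}2P^2-\tfrac{k-1}2Q^2,\qquad Q''=(P-1)Q. \tag{4.3}$$
For $k=5$, substitution verifies the two solutions
$$Q=t,\qquad P=1-\tfrac m2(1-t^2),\qquad t=\tanh(\kappa z/2),\qquad (m,\kappa)\in\{(1,1),(4,2)\}.$$
The first is the monotone front. We call the second $X^\sharp$. Its components $U,V$ change sign and take values in $[-9/16,1]$.

**Proposition 4.2.** *The front $X^\sharp$ is nondegenerate and has $M>0$. Near $p_0=(1,5,5,d_0)$, the two fronts continue with speeds*
$$s^*=\frac{d_0}{1+d_0}\cdot\frac{4(k-h)-5(r-1)}{19}+O(|p-p_0|^2),$$
$$s^\sharp=\frac{d_0}{1+d_0}\cdot\frac{(k-h)-20(r-1)}{2}+O(|p-p_0|^2).$$

*Proof.* With $t=\tanh z$, the linearization of (4.3) at $X^\sharp$ is
$$y_1''=(12t^2-7)y_1-4ty_2,\qquad y_2''=ty_1-2(1-t^2)y_2.$$
It has the solution
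$$y_1=e^{-z}(3+4t-8t^2-8t^3),\qquad y_2=-e^{-z}(2+5t+2t^2). \tag{4.4}$$
This solution decays at $+\infty$ and is asymptotic to $(-1,1)e^{-z}$ at $-\infty$. Together with the derivative of the front, it spans the solutions that decay at $+\infty$. This proves nondegeneracy.

For either front, with $t=\tanh(\kappa z/2)$,
$$U'=\tfrac\kappa4(1-t^2)(1+mt),\qquad W'=\tfrac\kappa4(1-t^2)(1-mt).$$
Hence
$$\int U'^2=\int W'^2=\frac{\kappa(5+m^2)}{30},\qquad\int U'W'=\frac{\kappa(5-m^2)}{30},\qquad\int U'W''=-\frac{m\kappa^2}{15}.$$
Since $\gamma=5/3$, formulas (4.1) and (4.2) give
$$M=\Big(1+\frac1{d_0}\Big)\frac{\kappa(20-m^2)}{45},\qquad \ell=\frac4{45}(k-h)-\frac{m\kappa^2}9(r-1)+O(|p-p_0|^2).$$
Now use (2.3). ∎

Theorem 3.1 does not apply to $X^\sharp$ itself, since $A=0$ and (H1) fails. Both obstructions disappear when $k$ increases slightly.

**Proposition 4.3.** *For $r=1$ and $h=k$ near $5$, the continuation $X_k^\sharp$ is a standing front. Its coefficient $A(k)=\lim_{z\to-\infty}e^{-z}W_k^\sharp(z)$ satisfies*
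$$A(k)=\frac\pi6(k-5)+o(|k-5|).$$

*Proof.* For $d=1$, the map $(U(z),V(z),s)\mapsto(V(-z),U(-z),-s)$ preserves the equations, the front $X^\sharp$ and the phase condition. Local uniqueness forces $s=0$. At fixed $r$, standing fronts do not depend on $d$.

Let $(P,Q)$ correspond to $X^\sharp$, and put $Z=(P_k-P,Q_k-Q)$. Continuation in a weighted space gives $|Z|+|Z'|\le C|k-5|e^{-3|z|/4}$. With $y_1,y_2$ from (4.4), set
$$H=y_1Z_1'-y_1'Z_1-4(y_2Z_2'-y_2'Z_2).$$
Then $H(+\infty)=0$. Since $e^{-z}Z$ and $e^{-z}Z'$ tend to $(-A,A)$ at $-\infty$, we have $H(-\infty)=-6A$. By (4.3),
$$H'=\tfrac{k-5}2\,y_1(P_k^2-Q_k^2)+O(e^{-z}|Z|^2).$$

The error term integrates to $O((k-5)^2)$. Also $P_k^2-Q_k^2=4U_kV_k$, and the maximum principle gives $|U_k|\le Ce^{3z/2}$ for $z\le0$, uniformly in $k$. By dominated convergence,
$$\lim_{k\to5}\frac{12A(k)}{k-5}=\int y_1(1-t^2)(1-4t^2)\,dz=\int_{-1}^1\frac{3-24t^2+56t^4-32t^6}{\sqrt{1-t^2}}\,dt=2\pi.$$
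Here we used $e^{-z}=(1-t)/\sqrt{1-t^2}$ and discarded odd terms. ∎

### 4.3. Infinitely many fronts in the wrong direction

**Theorem 4.4.** *For every $d_0>0$, every neighborhood of $(r,h,k,d)=(1,5,5,d_0)$ contains a nonempty open set of parameters with the following properties. The monotone front has speed $s^*<0$, and there are representable fronts with speeds $s_n>0$, $n\ge1$, such that $s_n\to0$.*

*Proof.* Take $k_0>5$ close to $5$, and put $p_0=(1,k_0,k_0,d_0)$ and $X_*=X_{k_0}^\sharp$. Nondegeneracy and $M>0$ persist from Proposition 4.2, and $A>0$ by Proposition 4.3. Thus (H1) and (H2) hold.

Consider the direction $v=(-1,10,0,0)$ in the variables $(r,h,k,d)$. At $(1,5,5,d_0)$, Proposition 4.2 gives
$$\partial_vs^*=-\frac{35}{19}\cdot\frac{d_0}{1+d_0}<0,\qquad \partial_vs^\sharp=\frac{5d_0}{1+d_0}>0.$$
These signs persist at $p_0$, where both speeds vanish. On a sufficiently short and narrow open cone with vertex $p_0$ and axis $v$, we therefore have $s^*<0$. By (2.3), we also have $\ell(p)>\eta|p-p_0|$ there, for some small $\eta$.

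Theorem 3.1 supplies the fronts. If $k_0-5$ and $\eta$ are small, their components $U,V$ lie in $(-0.6,1.1)$, so they are representable. ∎

By Proposition 2.2, each of these wrong speeds is attained by networks whose loss tends to zero exponentially in $a$.

## 5. Applications to global minimization of the loss

A wrong speed can also have a smaller loss than the correct one. For $0<\theta,\vartheta<1$, define
$$m_1=\frac4{1-\theta},\quad m_2=\frac4{1+\vartheta},\quad \kappa^2=\frac{m_1+m_2}{6-m_2(1+\theta)},\quad \rho=\frac{m_1+m_2}{6-m_1(1-\vartheta)}.$$
Assume that the denominators are positive, take $\kappa>0$, and set
$$k=1+\kappa^2(1+\theta),\qquad h=1+\rho(1-\vartheta),\qquad r=\kappa^2/\rho,\qquad d=\theta/\vartheta. \tag{5.1}$$

**Proposition 5.1.** *With $\sigma=(1+e^{-\kappa z})^{-1}$, the pair*
$$U=\sigma-m_1\sigma(1-\sigma),\qquad V=1-\sigma-m_2\sigma(1-\sigma)$$
*is a front with speed $\bar s=\theta\kappa$.*

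*Proof.* The identities $m_1+km_2=6\kappa^2$ and $m_1(1-\theta)=4$ give, respectively,
$$1-U-kV=\kappa^2(1-\sigma)(6\sigma-1-\theta),\qquad U''+\bar sU'=-\kappa^2U(1-\sigma)(6\sigma-1-\theta).$$
In the same way,
$$1-V-hU=\rho\sigma(5-6\sigma+\vartheta),\qquad V''+(\bar s/d)V'=-\kappa^2V\sigma(5-6\sigma+\vartheta).\qquad∎$$

The next lemma uses the combination of $U$ and $V$ that cancels the competition terms, as in the strong competition limit [7].

**Lemma 5.2.** *If $rh^2>k^2+2kr\sqrt{3h}$, then $s^*<0$.*

*Proof.* Suppose that the monotone front has speed $s\ge0$, and put $g(u)=u(1-u)$. Multiplying its second equation by $V'$ and integrating gives $\int V^2U'\le1/(3h)$. Since $U'\,dz$ is a probability measure,
$$\int g(V)U'\le\int VU'\le(3h)^{-1/2}.$$
The increasing function $Y=rhU-kV$ satisfies
$$Y''+s(rhU'-kV'/d)+rh\,g(U)=kr\,g(V).$$
Multiply by $Y'$, integrate, and discard nonnegative terms on the left. This yields
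$$\frac{r^2h^2}6\le\frac{k^2r}6+\frac{kr^2h}{\sqrt{3h}},$$
contrary to the hypothesis. ∎

Now take $\theta=0.31$ and $\vartheta=0.01$ in (5.1). Then $d=31$ and
$$\kappa^2\approx12.018,\quad k\approx16.744,\quad h\approx38.030,\quad r\approx0.3213,\quad \bar s\approx1.075.$$

**Theorem 5.3.** *For these parameters, $s^*<0$. For every $\eta>0$ there is $\kappa_1<\kappa$ such that, for all large $a$,*
$$\inf Loss_{Total}\le Ce^{-2\kappa a},\qquad \inf_{|s^{nn}-\bar s|\ge\eta}Loss_{Total}\ge e^{-2\kappa_1a}.$$
*In particular, if the loss of a family of networks is within a factor $e^{o(a)}$ of the global infimum, then $s^{nn}\to\bar s>0$.*

*Proof.* We have $rh^2>464$ and $k^2+2kr\sqrt{3h}<396$, so $s^*<0$ by Lemma 5.2.

The components in Proposition 5.1 take values in $[-(m_i-1)^2/(4m_i),1]$. Since $1<m_i<3+2\sqrt2$, the front is representable. Its tails are $O(e^{-\kappa|z|})$, so the proof of Proposition 2.2 gives the upper bound.

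For the lower bound, omit the superscript $nn$. We may assume that the loss is small. First suppose $s\ge s_+:=\bar s+\eta$, and put $y=(|U|,|U'|,|W|,|W'|)$. As long as $|X|\le\delta$, we have, componentwise and almost everywhere,
$$y'\le(B+C\delta\,\mathbf 1\mathbf 1^T)y+C|R|\mathbf 1,\qquad B=\begin{pmatrix}0&1&0&0\\k-1&-s_+&0&0\\0&0&0&1\\rh&0&r&-s_+/d\end{pmatrix}.$$
Here $\mathbf 1=(1,1,1,1)^T$, and $C$ does not depend on $s$.

The positive eigenvalues of $B$ solve $x^2+s_+x=k-1$ or $x^2+s_+x/d=r$. Both are smaller than $\kappa$, because $\kappa^2+\bar s\kappa=k-1$ and $\kappa^2>r$. Choose $\delta<1/4$ so that the perturbed matrix has spectral bound below some $\kappa_2\in(0,\kappa)$. Its off-diagonal entries are nonnegative, so comparison applies.

Since $U(0)$ is close to $1/2$, $|X|$ reaches $\delta$ in $[-a,0]$. Integrating from $-a$ to the first such point gives
$$\delta\le Ce^{\kappa_2a}\sqrt{a\,Loss_{Total}}.$$

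If $s\le s_-:=\bar s-\eta$, apply the same argument to $(1-U,V)$, backward from $a$. The relevant eigenvalues solve $x^2-s_-x=1$ or $x^2-s_-x/d=r(h-1)$. They are smaller than $\kappa$, because $\kappa^2(1-\theta)>1$ and $\kappa^2(1-\vartheta)=r(h-1)$. Taking $\kappa_1<\kappa$ larger than both values of $\kappa_2$ completes the proof. ∎

Thus, at these parameters and for large $a$, every loss threshold that some network meets strictly is also met by a network whose speed has the wrong sign.

## 6. Conclusion and future work

Positivity is essential in Kan-on's uniqueness theorem. Without it, the bistable competition model can have infinitely many wave speeds inside the range of the networks, and the loss can prefer a wave that predicts the wrong winner. The convergence theorem for the speed in [3] therefore has no nonvacuous analogue valid for all Lotka–Volterra parameters. A computed speed for this model should be accompanied by a check on the signs of the profiles.

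Our results concern the loss and not the path taken by an optimizer, so they do not contradict the reported experiments, which found monotone profiles. We have not decided whether additional speeds exist at the exact parameters tested there. Finally, each sign-changing front constructed here has a component that reaches about $-1/2$ or lower. It remains open whether some smaller enlargement of $[0,1]$ excludes wrong speeds for all parameters at once.
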